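\documentclass[12pt]{article}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cR}{{\cal R}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cU}{{\cal U}}
\newcommand{\cA}{{\cal A}}
\newcommand{\sign}{\operatorname{sign}}

\title{Refitting the Higher Order Spline Highly Adaptive Lasso Can Cost a Power of the Sample Size: Sharp Bias Exponents for Submodels of a Sparse Grid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pointwise theory of the $k$-th order spline highly adaptive lasso (HAL) in \citet{vdL23} relies on the claim that the projection of the target function on a working model is, in supremum norm, as accurate as the best element of that model. We determine by how much this can fail for $d\geq 2$ covariates and $k\geq 1$. The design is uniform, the errors are Gaussian, the targets have bounded mixed derivatives of order $k+1$, and the working models are spanned by subsets of the $J$ spline basis functions of a dyadic sparse grid.

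The worst subset inflates the uniform approximation error by a factor $J^{1/2+o(1)}$. Any exponent below $1/2$ is reached for one fixed target, at one fixed point, by subsets that omit basis functions from only a bounded number of the finest levels. For nonrandom subsets of this kind and $J=n^{\gamma+o(1)}$, $0<\gamma<1/3$, Wald intervals are asymptotically valid if $\gamma>1/(2k+2)$. Their coverage can tend to zero if $\gamma<1/(2k+2)$, which includes the usual choice $\gamma=1/(2k+3)$. Moreover, the lasso can itself select such a subset. For a grid size and a nonrandom penalty of the usual orders, with suitable powers of $\log n$, HAL converges uniformly at rate $n^{-(k+1)/(2k+3)}$ up to logarithms, while the worst case uniform rate of its least squares refit is $n^{-(2k+1)/(4k+6)+o(1)}$.
\end{abstract}

\section{Introduction}

We study pointwise and uniform estimation of a regression function of $d$ covariates by least squares in a spline working model. The highly adaptive lasso of \citet{BvdL16} fits such a model while controlling the $L_1$-norm of the coefficients. Its extension to tensor products of $k$-th order splines in \citet{vdL23} treats three minimum loss estimators (MLEs) side by side. The sieve MLE uses a given set of basis functions. The HAL-MLE is the lasso. The relax HAL-MLE refits, without penalty, the basis functions that the lasso has selected. For $k\geq1$, and under a list of conditions, all three are asserted to be pointwise asymptotically normal and to converge uniformly at rate $n^{-k^*/(2k^*+1)}$, $k^*=k+1$, up to a power of $\log n$. Later work has continued this program \citep{Hou26,Rod26}.

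One step controls the bias of all three estimators. The oracle MLE of a working model is the minimizer of the true risk over that model. Section 6 of \citet{vdL23} states that if some element of the model is uniformly close to the target, then so is the oracle MLE, at the same rate. The argument given there does not use the arrangement of the knots, and it is subsequently applied to models selected by the lasso.

Consider least squares with a uniform design. For $d=1$ the statement is true for the spline space on any knots, by the solution of de Boor's conjecture \citep{Sha01}. It extends to full tensor product grids, and, with a logarithmic loss, to full sparse grids. Stability of this kind underlies the sharp theory of series regression \citep{Hua03,CC15,BCCK15}. However, the lasso returns a subset of its dictionary that need not be a grid of either type. How much can be lost on such a subset? Can the lasso actually select a subset on which the loss occurs?

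We answer both questions for $d\geq2$, $k\geq1$ and the dyadic sparse grid dictionary, of size $J$. Throughout, the design is uniform and the errors are Gaussian. Unless stated otherwise, the targets have bounded mixed derivatives of order $k^*$, so that the dictionary approximates them uniformly with error $J^{-k^*}$ up to logarithms.

First, the largest supremum norm of the projection on a subset of the dictionary is $J^{1/2+o(1)}$ (Theorem \ref{thoracle}). For every $\eta>0$ we construct subsets lying between two sparse grids of comparable size, a fixed target and a fixed point, at which the bias is at least $J^{-k^*+1/2-\eta}$. On each of the two enclosing grids the bias is at most $J^{-k^*}$ up to logarithms.

Second, logarithmic undersmoothing does not guarantee valid Wald intervals in such models. Among sizes $J=n^{\gamma+o(1)}$ with $0<\gamma<1/3$, the threshold for validity in all of them is $\gamma=1/(2k^*)$ (Theorem \ref{thwald}).

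Third, the loss reaches the relax HAL-MLE computed from the full sparse grid (Theorem \ref{threlax}). We take a grid and a nonrandom penalty of the usual orders up to logarithms, with the penalty above the noise level; the exact requirements are Assumptions T1--T3. The HAL-MLE then attains the uniform rate $n^{-k^*/(2k^*+1)}$ up to logarithms, and its refit attains it in $L^2$. The worst case uniform rate of the refit is $n^{-(2k+1)/(4k+6)+o(1)}$. For first order splines, refitting turns $n^{-2/5}$ into $n^{-3/10}$.

The upper bounds on the loss are instances of the Cauchy--Schwarz bound for an arbitrary basis used by \citet{New97}, and the threshold in Theorem \ref{thwald} corresponds to his undersmoothing condition. Our contribution is that HAL working models attain this general bound. The closest earlier example known to us is that of \citet{Osw08}, who showed with nested, strongly graded triangulations that the projection on bivariate continuous linear splines is not uniformly bounded. \citet{MS26} study the amplification of uniform error for general features, with examples for algebraic polynomials and for specially constructed features and designs. Neither paper treats subsets of a spline dictionary or their selection by the lasso. Refitting is studied by \citet{Mei07} and by \citet{BC13}, who give conditions under which it preserves the rate of the lasso in prediction norm. Theorem \ref{threlax} shows that it can preserve that rate and lose the uniform one.

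\subsection{Organization of article}
Section \ref{secsetup} defines the working models and the estimators. Section \ref{secconstruct} contains the main construction, and Section \ref{secoracle} deduces the worst case bias of the oracle MLE. Section \ref{secwald} treats inference with the sieve MLE, and Section \ref{secrelax} compares the HAL-MLE with its refit. Section \ref{secsummary} discusses the results and their limits. After a notation index, the Appendix proves the supporting facts about splines.

\section{The estimation problem, the sparse grid working models and the three estimators}\label{secsetup}

We observe $n$ i.i.d.\ copies of $(X,Y)\sim P_0$, where $X$ is uniform on $[0,1]^d$ and $Y=Q_0(X)+\varepsilon$ with $\varepsilon\sim N(0,1)$ independent of $X$. The integers $d\geq2$ and $k\geq1$ are fixed. Inner products and $L^p$-norms refer to Lebesgue measure, $P_n$ is the empirical measure, and $\|v\|_n^2=P_nv^2$.

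\begin{definition}{\bf (Basis functions, levels and sparse grids)}
The univariate basis functions are the monomials $x^i/i!$, $0\leq i\leq k$, and the splines $\phi_u(x)=(x-u)_+^k/k!$, $0<u<1$. The monomials have level $0$. If $u$ is an odd multiple of $2^{-a}$, then $u$ and $\phi_u$ have level $a$. A $d$-variate basis function $\phi_j$ is a tensor product of univariate ones, and its level is the sum of their levels. The sparse grid $\cG_m$ indexes the basis functions of level at most $m$. Its size is $J=J_m\asymp 2^mm^{d-1}$.
\end{definition}

These are the basis functions of \citet[Section 4]{vdL23}; see \citet{BG04} for sparse grids. For an index set $\cR$, let $D(\cR)$ be the span of $\{\phi_j:j\in\cR\}$ and $\Pi_{\cR}$ the orthogonal projection on it. Thus $\Pi_{\cR}Q_0$ is the oracle MLE. We abbreviate $\Pi_m=\Pi_{\cG_m}$. The coefficient vector of $v\in D(\cR)$ is $\beta(v)$, and $\|\beta(v)\|_1$ is its $k$-th order sectional variation norm.

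We measure the smoothness of a target, with weak derivatives, by
\[
\|Q\|_{(k^*)}=\max\{\|\partial^{\alpha}Q\|_\infty:\alpha\in\{0,\ldots,k^*\}^d\}.
\]
By Taylor's formula in each coordinate, the unit ball of this norm lies in the class $D^{(k)}_M([0,1]^d)$ of \citet{vdL23}, with $M=(k+2)^d$.

\subsection{The sieve MLE, HAL-MLE and relax HAL-MLE}
The sieve MLE $Q_{n,\cR}$ minimizes $P_n(Y-Q)^2$ over $D(\cR)$. We use the HAL-MLE in its penalized form,
\[
Q_n^{hal}=\arg\min_{Q\in D(\cG_m)}\ \tfrac12P_n(Y-Q)^2+\lambda\|\beta(Q)\|_1 .
\]
If $\cR_n$ is its set of nonzero coefficients, the relax HAL-MLE is $Q_n^{rel}=Q_{n,\cR_n}$. In all our results the empirical Gram matrix is nonsingular with probability tending to one, and the estimators are then unique.

\subsection{Basic inequalities}
Let $S_a$ be the span of the univariate basis functions of level at most $a$. It is the space of splines of degree $k$ with mesh $2^{-a}$. Let $E_a$ be the orthogonal projection on $S_a$, put $E_{-1}=0$, and let $W_a$ be the range of $\Delta_a=E_a-E_{a-1}$. For a vector ${\bf a}$ of levels, $S_{\bf a}$, $E_{\bf a}$, $\Delta_{\bf a}$ and $W_{\bf a}$ denote tensor products, and $|{\bf a}|=\sum_ia_i$. Then $\Pi_m=\sum_{|{\bf a}|\leq m}\Delta_{\bf a}$. The next two lemmas are proved in the Appendix.

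\begin{lemma}\label{lemuni}
Let $h=2^{-a}$ and $p\in\{1,2,\infty\}$. The following hold with $C$ depending only on $k$.
\begin{enumerate}
\item[(a)] $\|E_ag\|_p\leq C\|g\|_p$.
\item[(b)] For $g\in S_a$, $\|\beta(g)\|_\infty\leq Ch^{-k}\|g\|_\infty$ and $\|\beta(g)\|_1\leq Ch^{-k^*}\|g\|_1$.
\item[(c)] If $u$ has distance $\tau$ from $h\mathbb Z$, then $\|(I-E_a)\phi_u\|_p\leq C\tau h^{k-1+1/p}$.
\item[(d)] If $f=\sum_u\beta_u\phi_u$ has at most $\nu$ knots in any interval of length $h$, then
\[
\|(I-E_a)f\|_\infty\leq C\nu h^k\|\beta\|_\infty,\qquad \|(I-E_a)f\|_1\leq Ch^{k^*}\|\beta\|_1 .
\]
\item[(e)] $\|(I-E_a)g\|_\infty\leq Ch^{k^*}\|g^{(k^*)}\|_\infty$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lemmulti}
Let $m\geq1$, $v\in D(\cG_m)$ and $N(v)=\max_{\bf a}2^{k|{\bf a}|}\|\Delta_{\bf a}v\|_\infty$. The following hold with $C$ depending only on $d,k$.
\begin{enumerate}
\item[(a)] $\|Q-\Pi_mQ\|_\infty\leq Cm^{d-1}2^{-mk^*}\|Q\|_{(k^*)}$.
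\item[(b)] $\|v\|_\infty\leq CJ^{1/2}\|v\|_2$, $\ \|\beta(v)\|_\infty\leq C2^{mk}J^{1/2}\|v\|_2$, and $\|\beta(v)\|_\infty\leq Cm^dN(v)$.
\item[(c)] Every basis function satisfies $\|\phi_j-\Pi_m\phi_j\|_2\leq C2^{-mk^*}J^{1/2}$.
\item[(d)] For $z\in[-1,1]^{\cG_m}$ define $G_z\in D(\cG_m)$ by $\langle G_z,\phi_j\rangle=z_j$, $j\in\cG_m$. Then $\|G_z\|_\infty\leq Cm^{d-1}2^{mk^*}$.
\item[(e)] There is a $Q$ with $\Pi_mQ=v$ and $\|Q\|_{(k^*)}\leq Cm^{2d}2^mN(v)$.
\end{enumerate}
\end{lemma}

We will use one more fact. Let $g$ be piecewise polynomial of degree $k$ on a uniform mesh $h$, and put $G(u)=\langle g,\phi_u\rangle$. Then $G$ is continuous, it is piecewise polynomial of degree $2k+1$, and $G^{(k^*)}=\pm g$. Equivalence of norms on polynomials therefore gives
\begin{equation}\label{inverse}
\|G\|_1\geq ch^{k^*}\|g\|_1,\qquad \|G'\|_1\leq Ch^{-1}\|G\|_1 .
\end{equation}

\section{Construction of an unstable working model between two sparse grids}\label{secconstruct}

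We take $d=2$ until the last step and write $f\otimes g$ for $f(x_1)g(x_2)$. In this section the positive constants $c,C$ depend only on $k$.

\subsection{Idea of the construction}
Take a horizontal row of equally spaced knots. Slightly above it, place a second row with knots at the midpoints of the first. Together the two rows can cancel an error that oscillates in $x_1$ on a wide strip. Because their heights differ, they leave behind an error that varies $b$ times more slowly in $x_1$ and lives on a strip $b$ times thinner. For a suitable gap between the rows the two errors have comparable $L^2$-norms, so least squares accepts part of the exchange. The new error is then about $b^{1/2}$ times higher. We chain $L$ such exchanges in a model of size about $b^L$.

\subsection{Defining the knot-point set}
The following lemma lets each row pass its error on to the next.

\begin{lemma}\label{lemheight}
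Let $h=2^{-a}$, $\bar y\in h\mathbb Z$, $[\bar y-h,\bar y+h]\subset[0,1]$ and $0<\tau\leq h/2$. Put $g=(I-E_a)\phi_{\bar y+\tau}$. Then $[\bar y-h,\bar y+h]$ contains a closed interval of length $ch$ on which
\[
|g(y)|\geq c\tau h^{k-1},\qquad |\langle g,\phi_y\rangle|\geq c\tau h^{2k}.
\]
\end{lemma}
{\bf Proof:} On $[\bar y-h,\bar y]$ and on $[\bar y+h/2,\bar y+h]$ the function $g$ equals polynomials $p_-$ and $p_+$. For some number $\beta$,
\[
k!\,(p_+-p_-)(y)=(y-\bar y-\tau)^k-\beta(y-\bar y)^k .
\]
Hence $(p_+-p_-)^{(k-1)}(\bar y)=-\tau$. By equivalence of norms on polynomials, $\sup|g|\geq c\tau h^{k-1}$ on one of the two intervals. On that interval $G(y)=\langle g,\phi_y\rangle$ is a polynomial with $G^{(k^*)}=\pm g$, so $\sup|G|\geq c\tau h^{2k}$. For polynomials of bounded degree, compactness gives $\sup|gG|\geq c\sup|g|\sup|G|$. By Markov's inequality for polynomials, $|gG|$ exceeds half its supremum on a subinterval of length $ch$. Both bounds hold there. $\Box$

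\medskip
Let $\theta\leq1$ be a power of $1/2$, and let $b=2^t$ with $t$ even and $\theta b^{1/2}\geq2$. We will first choose $\theta$ small, depending only on $k$, and then $t$ large.

{\bf Heights of the rows:} Put $\tau_l=\theta b^{-l-3/2}$ and $\bar y_0=1/2$. Given $\bar y_l\in b^{-l-1}\mathbb Z$, let $y_l=\bar y_l+\tau_l$, and let $I_l$ be the interval of Lemma \ref{lemheight} for $\bar y_l$, $\tau_l$ and $h=b^{-l-1}$. If $b$ is large, we can choose $\bar y_{l+1}\in b^{-l-2}\mathbb Z$ with $[\bar y_{l+1}-b^{-l-2},\bar y_{l+1}+b^{-l-2}]\subset I_l$. The intervals $I_l$ are nested and shrink to a point $y_\infty$. We put $x_0=(1/2,y_\infty)$.

Define $\sigma_0=\phi_{y_0}$ and
\[
\sigma_l=b^{l(k+1/2)}(I-E_{lt})\phi_{y_l}\ \ (l\geq1),\qquad
\rho_l=\tau_l^{-1}b^{(l+1)(k-1/2)}(I-E_{(l+1)t})\phi_{y_l}\ \ (l\geq0).
\]
Both $y_{l+1}$ and $y_\infty$ lie in $I_l$. Lemmas \ref{lemuni}(c) and \ref{lemheight} therefore give
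\begin{gather}
\|\sigma_l\|_2+\|\rho_l\|_2\leq C,\qquad \|\sigma_l\|_\infty\leq Cb^{l/2},\qquad \|\rho_l\|_\infty\leq Cb^{(l+1)/2},\label{upper}\\
|\langle\rho_l,\sigma_{l+1}\rangle|\geq c,\qquad |\rho_l(y_\infty)|\geq cb^{(l+1)/2},\qquad \|\sigma_l\|_2\geq c.\label{lower}
\end{gather}
The last inequality is clear for $l=0$. For $l\geq1$ it follows from the first inequality in (\ref{lower}) and Cauchy--Schwarz.

\begin{definition}{\bf (The working model $\cR_m$)}
For $m\geq4t$ let $L=\lfloor m/t\rfloor-2$ and $a_l=(L-l)t$. Let $\cU$ consist of $\cG_{Lt}$ and the basis functions of the spaces $S_{a_l}\otimes S_{(l+1)t}$, $0\leq l<L$. Let $\cA$ consist of the $L$ rows
\[
\{\phi_u\otimes\phi_{y_l}:\ u\mbox{ has level }a_l+1\},\qquad 0\leq l<L.
\]
Put $\cR_m=\cU\cup\cA$.
\end{definition}

The elements of $\cU$ have level at most $(L+1)t$. Those of $\cA$ have level $Lt+1+3t/2+\log_2(1/\theta)$, which lies in $((L+1)t,(L+2)t]$. Thus $\cU$ and $\cA$ are disjoint, and with $s=3t$,
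\begin{equation}\label{sandwich}
\cG_{m-s}\subset\cU\subset\cR_m\subset\cG_m .
\end{equation}

\subsection{Lower bound for the projection kernel}
Let $K=\sum_{j\in\cR_m}\kappa_j\phi_j$ be the function satisfying $\langle K,v\rangle=v(x_0)$ for all $v\in D(\cR_m)$. Then $(\Pi_{\cR_m}Q)(x_0)=\langle K,Q\rangle$.

\begin{lemma}\label{lemkernel}
For every $0<\eta<1/2$ one can choose $\theta$ and $t$ so that, for all large $m$,
\begin{equation}\label{kappa}
\sum_{j\in\cA}|\kappa_j|\geq 2^{m(k+3/2-\eta)},
\end{equation}
and there is a $q_m$ with $\|q_m\|_{(k^*)}\leq1$ and $|(\Pi_{\cR_m}q_m-q_m)(x_0)|\geq2^{-m(k+1/2+\eta)}$. The same holds for $d>2$, with $x_0=(1/2,y_\infty,1/2,\ldots,1/2)$.
\end{lemma}
{\bf Proof:} We compute $K$ from its normal equations.

{\bf Reduction to a block tridiagonal system:}
Split $L^2[0,1]$ into
\[
H_0=S_{a_0}^\perp,\qquad H_l=S_{a_{l-1}}\ominus S_{a_l}\ \ (1\leq l<L),\qquad H_L=S_{a_{L-1}},
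\]
with orthogonal projections $\pi_l$. For $d=2$ the tensor product spaces defining $\cU$ already contain all basis functions of $\cG_{Lt}$. Hence
\[
D(\cU)=\bigoplus_{l=1}^LH_l\otimes S_{lt}.
\]
For $0\leq l<L$ let $V_l=W_{a_l+1}\subset H_l$. Each $\psi\in V_l$ equals $(I-E_{a_l})f$ for exactly one $f=\sum_u\beta_u\phi_u$ with knots of level $a_l+1$. The number $\beta_u$ is also the coefficient of $\phi_u$ in $\psi$. Define
\[
A_l\psi=b^{-k^*}\pi_{l+1}f .
\]
We have $\pi_if=0$ for $i<l$, $\pi_lf=\psi$, and $\phi_{y_l}\in S_{it}$ for $i\geq l+2$. Inserting the value of $\tau_l$, we find
\begin{equation}\label{Rl}
R_l\psi\equiv b^{l(k+1/2)}(I-\Pi_{\cU})(f\otimes\phi_{y_l})=\psi\otimes\sigma_l+\theta\,A_l\psi\otimes\rho_l .
\end{equation}
These functions span $D(\cR_m)\ominus D(\cU)$. So $K=\Pi_{\cU}K+\sum_lR_l\psi_l$ for some $\psi_l\in V_l$.

Define $w_l\in V_l$ by $\langle w_l,\chi\rangle=(R_l\chi)(x_0)$ for $\chi\in V_l$. Testing $K$ against $R_l\chi$, and using the orthogonality of the $H_i$, gives
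\begin{equation}\label{system}
\Gamma_{l,l-1}\psi_{l-1}+\Gamma_{ll}\psi_l+\Gamma_{l,l+1}\psi_{l+1}=w_l,\qquad 0\leq l<L,
\end{equation}
where terms with index $-1$ or $L$ are omitted. With $A_l^*:L^2[0,1]\to V_l$ the adjoint of $A_l$, the blocks are
\begin{align*}
\Gamma_{ll}&=\|\sigma_l\|_2^2\,I+\theta^2\|\rho_l\|_2^2\,A_l^*A_l,\\
\Gamma_{l,l+1}&=\theta\langle\rho_l,\sigma_{l+1}\rangle A_l^*,\\
\Gamma_{l+1,l}&=\theta\langle\rho_l,\sigma_{l+1}\rangle\Delta_{a_{l+1}+1}A_l .
\end{align*}

{\bf Upper bounds for $A_l$:} We claim that
\begin{equation}\label{Aup}
\|A_l\psi\|_p\leq C\|\psi\|_p\ \ (p=1,\infty),\qquad \|A_l^*g\|_1\leq C\|g\|_1 .
\end{equation}
Put $h=2^{-a_l}$. By Lemma \ref{lemuni}(b), $\|\beta\|_\infty\leq Ch^{-k}\|\psi\|_\infty$ and $\|\beta\|_1\leq Ch^{-k^*}\|\psi\|_1$. For $l\leq L-2$ we have $\pi_{l+1}=E_{a_l}(I-E_{a_{l+1}})$. Lemma \ref{lemuni}(a) and (d), with mesh $bh$ and $\nu\leq2b$, then give $\|\pi_{l+1}f\|_p\leq Cb^{k^*}\|\psi\|_p$. For $l=L-1$ we have $h=1/b$, and the same bound follows from $\|f\|_\infty\leq\|\beta\|_1$. Finally, $\langle A_l^*g,\chi\rangle=\langle g,A_l\Delta_{a_l+1}\chi\rangle$ for every bounded $\chi$, which gives the bound on the adjoint.

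{\bf Lower bound for $A_l^*$:} We claim that, for large $b$,
\begin{equation}\label{Alow}
\|A_l^*g\|_1\geq c\|g\|_1\qquad\mbox{for all }g\in V_{l+1},\ l\leq L-2 .
\end{equation}
Let $G(u)=\langle g,\phi_u\rangle$. Take $f=h^{-k}\sum_u\sign(G(u))\phi_u$, summed over the knots of level $a_l+1$, and let $\psi=(I-E_{a_l})f$. Lemma \ref{lemuni}(d) gives $\|\psi\|_\infty\leq C$. The knots are the midpoints of the cells of mesh $h$, while $g$ has mesh $bh/2$. By (\ref{inverse}),
\[
h\sum_u|G(u)|\geq\|G\|_1-h\|G'\|_1\geq(1-C/b)\|G\|_1\geq c(bh)^{k^*}\|g\|_1 .
\]
Since $g\in H_{l+1}$, we obtain $\langle A_l^*g,\psi\rangle=b^{-k^*}\langle g,f\rangle=b^{-k^*}h^{-k}\sum_u|G(u)|\geq c\|g\|_1$. This proves (\ref{Alow}).

{\bf The right-hand sides:} By (\ref{upper}), (\ref{Rl}) and (\ref{Aup}), we have $\|R_l\chi\|_\infty\leq Cb^{(l+1)/2}\|\chi\|_\infty$. Duality and Lemma \ref{lemuni}(a) give
\begin{equation}\label{wup}
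\|w_l\|_1\leq Cb^{(l+1)/2}.
\end{equation}
For the last row take $f=b^k\sum_u\phi_u$, summed over the knots of level $t+1$, and $\chi=(I-E_t)f$. Then $\|\chi\|_\infty\leq C$. For large $b$, $(A_{L-1}\chi)(1/2)=b^{-k^*}(f-\chi)(1/2)\geq c$. Hence (\ref{upper}) and (\ref{lower}) give
\begin{equation}\label{wlow}
\|w_{L-1}\|_1\geq c\theta b^{L/2}-Cb^{(L-1)/2}.
\end{equation}

{\bf Eliminating the rows, starting from the last:} Put $\Sigma_{L-1}=\Gamma_{L-1,L-1}$, $\tilde w_{L-1}=w_{L-1}$, and
\[
\Sigma_l=\Gamma_{ll}-\Gamma_{l,l+1}\Sigma_{l+1}^{-1}\Gamma_{l+1,l},\qquad
\tilde w_l=w_l-\Gamma_{l,l+1}\Sigma_{l+1}^{-1}\tilde w_{l+1}.
\]
Measure operators on $V_l$ in the norm induced by $L^1$. We claim that $\Sigma_l$ is within $\|\sigma_l\|_2^2/2$ of $\|\sigma_l\|_2^2I$. If this holds for $l+1$, then $\Sigma_{l+1}$ and its inverse have norm at most $C$. By (\ref{Aup}), $\Sigma_l$ is then within $C\theta^2$ of $\|\sigma_l\|_2^2I$. The latter also holds for $l=L-1$. So the claim follows by backward induction once $\theta$ is small, and we now fix such a $\theta=\theta(k)$.

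By (\ref{lower}), (\ref{Alow}), (\ref{wup}) and (\ref{wlow}), there are $c_0,c_1\in(0,1)$, depending only on $k$, such that for large $b$
\[
\|\tilde w_{L-1}\|_1\geq c_1b^{L/2},\qquad \|\tilde w_l\|_1\geq2c_0\|\tilde w_{l+1}\|_1-Cb^{(l+1)/2}.
\]
Take $b$ so large that also $c_0b^{1/2}\geq\max(1,C/c_1)$ and $c_0\geq b^{-\eta/2}$. The first condition gives $Cb^{(l+1)/2}\leq c_1c_0^{L-1-l}b^{L/2}$ for $l\leq L-2$. Backward induction then gives $\|\tilde w_l\|_1\geq c_1c_0^{L-1-l}b^{L/2}$. The system (\ref{system}) implies $\Sigma_0\psi_0=\tilde w_0$. Therefore
\begin{equation}\label{psi0}
\|\psi_0\|_1\geq c\,c_0^Lb^{L/2}\geq c\,2^{Lt(1-\eta)/2}.
\end{equation}

{\bf Completing the proof for $d=2$:} The function $f$ belonging to $\psi_0$ has as its coefficients the $\kappa_j$ of row $0$. So Lemma \ref{lemuni}(d) gives $\sum_{j\in\cA}|\kappa_j|\geq c2^{Ltk^*}\|\psi_0\|_1$. As $Lt>m-3t$, (\ref{psi0}) yields (\ref{kappa}) for large $m$.

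Next let $\Psi(u)=\langle\psi_0,\phi_u\rangle$, $q=\int_0^1\sign(\Psi(u))\phi_u\,du$ and $q_m=q\otimes1$. Then $\|q_m\|_{(k^*)}\leq1$. All $\rho_l$, and all $\sigma_l$ with $l\geq1$, have integral zero. By (\ref{Rl}) and (\ref{inverse}),
\[
(\Pi_{\cR_m}q_m-\Pi_{\cU}q_m)(x_0)=\langle q,\psi_0\rangle\int_0^1\sigma_0=\|\Psi\|_1\int_0^1\sigma_0\geq c2^{-Ltk^*}\|\psi_0\|_1 .
\]
On the other hand, $\Pi_{\cU}q_m=(E_{Lt}q)\otimes1$ is within $C2^{-Ltk^*}$ of $q_m$. Together with (\ref{psi0}) this proves the second assertion.

{\bf General $d$:} Let $\bar K$ be the average of $K$ over $x_3,\ldots,x_d$. Averaging maps $D(\cU)$ onto its bivariate version and fixes the basis functions in $\cA$. So $\bar K$ lies in the bivariate model, and it reproduces the elements of that model at $x_0$. Thus $\bar K$ is the kernel just analyzed. It has the same coefficients on $\cA$ as $K$, and $\langle\bar K,q_m\rangle=\langle K,q_m\rangle$. $\Box$

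\section{Worst case uniform approximation error of the oracle MLE}\label{secoracle}

From now on constants may depend on $d$, $k$, $\eta$ and $s$.

\begin{theorem}\label{thoracle}
Let $d\geq2$, $k\geq1$ and $J=J_m$.
\begin{enumerate}
\item[(a)] For every fixed $s$, every $\cG_{m-s}\subset\cR\subset\cG_m$ and every $Q_0$ with $\|Q_0\|_{(k^*)}\leq1$,
\begin{align*}
\inf_{v\in D(\cR)}\|v-Q_0\|_\infty&\leq CJ^{-k-1}(\log J)^{(d-1)(k+2)},\\
\|\Pi_{\cR}Q_0-Q_0\|_\infty&\leq CJ^{-k-1/2}(\log J)^{(d-1)(k+2)}.
\end{align*}
\item[(b)] For every $0<\eta<1/2$ there are an integer $s$, sets $\cG_{m-s}\subset\cR_m\subset\cG_m$, a point $x_0\in(0,1)^d$ and a single $Q_0$ with $\|Q_0\|_{(k^*)}\leq1$ such that, for all large $m$,
\[
|(\Pi_{\cR_m}Q_0-Q_0)(x_0)|\geq J^{-k-1/2-\eta}.
\]
\item[(c)] $\max_{\cR\subset\cG_m}\|\Pi_{\cR}\|_{L^\infty\to L^\infty}=J^{1/2+o(1)}$.
\end{enumerate}
\end{theorem}
{\bf Proof:} The first bound in (a) is Lemma \ref{lemmulti}(a) at level $m-s$. Lemma \ref{lemmulti}(b) gives $\|\Pi_{\cR}\|_{L^\infty\to L^\infty}\leq CJ^{1/2}$ for every $\cR\subset\cG_m$. The second bound then follows from Lebesgue's inequality
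\begin{equation}\label{lebesgue}
\|\Pi_{\cR}Q-Q\|_\infty\leq(1+\|\Pi_{\cR}\|_{L^\infty\to L^\infty})\inf_{v\in D(\cR)}\|v-Q\|_\infty .
\end{equation}

For (b), apply Lemma \ref{lemkernel} with $\eta/2$ and put $\ell_m(Q)=(\Pi_{\cR_m}Q-Q)(x_0)$. Let $Q_0=\frac12\sum_m\xi_mm^{-2}q_m$, summed over large $m$, with $\xi_m$ independent and uniform on $[-1,1]$. Then $\|Q_0\|_{(k^*)}\leq1$. Conditionally on the other $\xi_i$, the event $|\ell_m(Q_0)|\leq\frac12m^{-4}|\ell_m(q_m)|$ has probability at most $m^{-2}$. By the Borel--Cantelli lemma, almost every realization of $Q_0$ satisfies (b).

The lower bound in (c) follows from (a), (b) and (\ref{lebesgue}), since $\eta$ is arbitrary. $\Box$

\paragraph{Relation to Theorem 3 of \citet{vdL23}:}
That theorem is formulated for the index sets constructed there, and is presented as an instance of a principle valid for any family of working models. Its displayed assumptions are the existence of an approximation with uniform error $O(r(d,J)^{k+1})$, where $r(d,J)=J^{-1}(\log J)^{2(d-1)}$, uniqueness of the risk minimizer, and a bound on the gradient of the risk at that approximation. The example in (b) satisfies all three. The first follows from (a), and the second from linear independence of the basis functions. The third holds because $|\phi_j|\leq1$, so each partial derivative is at most twice the approximation error. The conclusion, that the oracle MLE has error $O(r(d,J)^{k+1})$, fails by a power of $J$.

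\subsection{Knot-points that are not restricted to a grid}
The upper bound in Theorem \ref{thoracle} comes from the enclosing grid. Without one, no bound in terms of the number of knots is possible.

\begin{lemma}
Let $d=2$ and $k\geq1$. There is an affine function $Q_0$ for which $\|\Pi_{\cR}Q_0\|_\infty$ is unbounded over sets $\cR$ of $k+2$ basis functions.
\end{lemma}
{\bf Proof:} Let $h\downarrow0$, $\tau=h^{k+1/2}$ and $u_i=1/2+ih$. Take $\phi_{u_i}\otimes\phi_{1/2}$ for $0\leq i\leq k$, which span a space $U$, and add $\phi_{u_{k+1}}\otimes\phi_{1/2+\tau}$. The B-spline $B=h^{-k}\sum_{i=0}^{k+1}(-1)^i\binom{k+1}{i}\phi_{u_i}$ is bounded by $1$, vanishes outside $[u_0,u_{k+1}]$, and has $B(u_k)=1/k!$. The model is spanned by $U$ and
\[
F=B\otimes\phi_{1/2}+(-1)^{k+1}h^{-k}\phi_{u_{k+1}}\otimes(\phi_{1/2+\tau}-\phi_{1/2}).
\]
The second term is uniformly $O(h^{1/2})$. So the component $F^\perp$ of $F$ orthogonal to $U$ has $\|F^\perp\|_2^2\leq Ch$.

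On the line $x_2=1$ we have $F^\perp=\phi_{1/2}(1)(B-g)+O(h^{1/2})$, where $g$ is a polynomial of degree at most $k$ on $[u_k,1]$. Since $B=0$ on $[u_{k+1},1]$, we have $|g(u_k)|\leq C\|B-g\|_\infty$, and so $B(u_k)\leq(1+C)\|B-g\|_\infty$. Hence $\|F^\perp\|_\infty\geq c$.

The center of mass of $\phi_u$ is $(k+1+u)/(k+2)$. Let $Q_0(x)=x_2-(k+3/2)/(k+2)$. Then $Q_0\perp U$ and $|\langle Q_0,F\rangle|\geq ch^{-k}\tau=ch^{1/2}$. Therefore $\Pi_{\cR}Q_0=\langle Q_0,F\rangle F^\perp/\|F^\perp\|_2^2$ has supremum norm at least $ch^{-1/2}$. $\Box$

\section{The undersmoothing required for pointwise asymptotic normality of the sieve MLE}\label{secwald}

\subsection{Expansion of the sieve MLE around the oracle MLE}
Put $\omega_n=(\log n/n)^{1/2}$.

\begin{lemma}\label{lememp}
Suppose $J^{3/2}\omega_n\to0$. Let $e$ be a nonrandom bounded function, and let ${\cal V}\subset D(\cG_m)$ be a set of at most $n^d$ functions determined by $X_1,\ldots,X_n$. With probability tending to one, uniformly in the choice of $e$ and ${\cal V}$,
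\begin{align}
|P_n(vw)-\langle v,w\rangle|&\leq J\omega_n\|v\|_2\|w\|_2&&\mbox{for all }v,w\in D(\cG_m),\label{gram}\\
|(P_n-P_0)(ev)|&\leq J^{1/2}\omega_n\|e\|_2\|v\|_2&&\mbox{for all }v\in D(\cG_m),\label{resid}\\
|P_n(\varepsilon v)|&\leq C\omega_n\|v\|_n&&\mbox{for all }v\in{\cal V}.\label{noise}
\end{align}
\end{lemma}
{\bf Proof:} An orthonormal basis $\phi_j^*$ of $D(\cG_m)$ satisfies $\sum_j\phi_j^{*2}\leq CJ$, by Lemma \ref{lemmulti}(b). Hence
\[
E\sum_{i,j}\{(P_n-P_0)\phi_i^*\phi_j^*\}^2\leq CJ^2/n,\qquad E\sum_j\{(P_n-P_0)e\phi_j^*\}^2\leq CJ\|e\|_2^2/n .
\]
Markov's inequality gives (\ref{gram}) and (\ref{resid}). Given the covariates, $P_n(\varepsilon v)\sim N(0,\|v\|_n^2/n)$, and a union bound gives (\ref{noise}). $\Box$

\medskip
In particular $\|\cdot\|_n$ and $\|\cdot\|_2$ are equivalent on $D(\cG_m)$ on this event. Let $\cR\subset\cG_m$ be nonrandom. Define $K_{n,x}\in D(\cR)$ by $P_n(K_{n,x}v)=v(x)$ for $v\in D(\cR)$. With $e=Q_0-\Pi_{\cR}Q_0$,
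\begin{equation}\label{expansion}
(Q_{n,\cR}-\Pi_{\cR}Q_0)(x)=P_n(\varepsilon K_{n,x})+(P_n-P_0)(eK_{n,x}).
\end{equation}
Lemma \ref{lemmulti}(b) gives $\|K_{n,x}\|_n\leq CJ^{1/2}$. The left side of (\ref{expansion}) is a polynomial on each of $2^{md}$ cubes. Its supremum is therefore at most a constant times its maximum absolute value over $(k+1)^d2^{md}\leq n^d$ fixed points. So, with probability tending to one,
\begin{equation}\label{sieve}
\|Q_{n,\cR}-\Pi_{\cR}Q_0\|_\infty\leq CJ^{1/2}\omega_n\left(1+J^{1/2}\|Q_0-\Pi_{\cR}Q_0\|_2\right).
\end{equation}

\subsection{Inference}
The working model standard error of $Q_{n,\cR}(x)$, with the error variance taken as known, is ${\rm se}_n(x)=n^{-1/2}\|K_{n,x}\|_n$. The Wald statistic is
\[
T_n(x)=\frac{Q_{n,\cR}(x)-Q_0(x)}{{\rm se}_n(x)}.
\]

\begin{theorem}\label{thwald}
Let $d\geq2$, $k\geq1$ and $J=n^{\gamma+o(1)}$ with $0<\gamma<1/3$.
\begin{enumerate}
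\item[(a)] Suppose $\gamma>1/(2k+2)$. Then $T_n(x)\Rightarrow_dN(0,1)$ for every fixed $s$, every nonrandom sequence $\cG_{m-s}\subset\cR\subset\cG_m$, every $Q_0$ with $\|Q_0\|_{(k^*)}\leq1$ and every $x$.
\item[(b)] Suppose $\gamma<1/(2k+2)$. Take the models, target and point of Theorem \ref{thoracle}(b), with $\eta$ sufficiently small. Then $|T_n(x_0)|\to\infty$ in probability.
\end{enumerate}
\end{theorem}
{\bf Proof:} The model contains the B-splines in $x_1$ of mesh $2^{s-m}$. One of them is at least $1/(k+1)$ at $x$, and its $L^2$-norm is at most $C2^{-m/2}$. Hence $c2^m\leq n\,{\rm se}_n^2(x)\leq CJ$ with probability tending to one.

Divide (\ref{expansion}) by ${\rm se}_n(x)$. Given the covariates, the first term is standard normal. By (\ref{resid}) the second is at most $C(J\log n)^{1/2}\|e\|_2$, which tends to zero because $\|e\|_2\leq J^{-k^*+o(1)}$. It remains to compare the bias with ${\rm se}_n(x)$. By Theorem \ref{thoracle} their ratio is always at most $n^{1/2-\gamma k^*+o(1)}$ in absolute value, and in case (b) it is at least $n^{1/2-\gamma(k^*+\eta)+o(1)}$. $\Box$

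\medskip
At the threshold the standard error is $n^{-(2k+1)/(4k+4)+o(1)}$. The size recommended in \citet{vdL23} is $n^{1/(2k+3)}$ times a power of $\log n$. It falls under (b) for every choice of that power.

\section{Uniform rates of convergence of the HAL-MLE and the relax HAL-MLE}\label{secrelax}

We now give the lasso the whole sparse grid $\cG_m$. In this section $a_n\lesssim b_n$ means that $a_n\leq b_n(\log n)^A$ for some $A$ and all large $n$, and $\approx$ means that this holds in both directions. Put $\delta_n=n^{-(k+1)/(2k+3)}$. Consider nonrandom sequences $m=m_n$, $\lambda=\lambda_n$ and radii $B_n$.

\medskip\noindent
{\bf Assumption T1:} $2^m\approx n^{1/(2k+3)}$, $\ \lambda\approx\delta_n^2$, and $B_n\lesssim1$.\newline
{\bf Assumption T2:} $\lambda\geq(\log n)^d\,2^{-m(k+1/2)}n^{-1/2}$.\newline
{\bf Assumption T3:} $B_n\geq(\log n)^{3d+2}\,2^{2mk^*}\lambda$.

\paragraph{Discussion of assumptions:}
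T1 prescribes the orders that balance bias and variance. T2 keeps the penalty above the noise level of the finest basis functions. T3 makes the ball of targets large enough for signals that survive the penalty. For large $n$ all three hold with $B_n=1$ if
\[
2^m\asymp n^{1/(2k+3)}(\log n)^{-3d},\qquad \lambda=2^{-2mk^*}(\log n)^{-3d-2}.
\]
Every other grid and penalty satisfying T1 and T2 is covered by taking $B_n$ to be a power of $\log n$.

\subsection{The lasso can select the unstable model}
Fix $\eta$, and let $\cR_m=\cU\cup\cA$, $s$, $x_0$ and $\kappa_j$ be as in Lemma \ref{lemkernel}. We will see that refitting moves the estimate at $x_0$ by about $\lambda\sum_jz_j\kappa_j$, where $z$ is the sign vector of the lasso. So we first construct a small function with a harmful sign vector. Put $\mu=2^{m(2k+1)}\lambda$.

\begin{lemma}\label{lemsigns}
Let $m$ be large and $Q^\circ\in D(\cG_{m-s})$. There is an $F\in D(\cR_m)$ with $|\beta_j(F)|\geq\mu$ for all $j\in\cR_m$ and the following property. Its sign vector $z$, extended by zero to $\cG_m$, satisfies
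\[
\Big|\sum_{j\in\cR_m}z_j\kappa_j\Big|\geq2^{m(k+3/2-\eta)},\qquad N(F+\lambda G_z-Q^\circ)\leq Cm^{d+1}\mu .
\]
\end{lemma}
{\bf Proof:} Give each $j\in\cA$ the coefficient $\sign(\kappa_j)$, with $\sign(0)=1$. These coefficients define a $\chi_l\in V_l$ for each row, and $\|\chi_l\|_\infty\leq C2^{-ka_l}$ by Lemma \ref{lemuni}(d). The function $F_{\cA}=\sum_lb^{-l(k+1/2)}R_l\chi_l$ lies in $D(\cR_m)$ and has these coefficients on $\cA$. The bound on $R_l$ preceding (\ref{wup}) gives $\|F_{\cA}\|_\infty\leq Cm2^{-km}$. So $N(F_{\cA})\leq Cm$, and $T\equiv1+\|\beta(F_{\cA})\|_\infty\leq Cm^{d+1}$.

For $j\in\cU$ with level vector ${\bf a}(j)$, the function $\Delta_{{\bf a}(j)}\phi_j$ equals $\phi_j$ plus a combination of elements of $\cU$ of strictly lower level. Let
\[
F_{\cU}=Q^\circ+\mu T\sum_{j\in\cU}\pm\,\Delta_{{\bf a}(j)}\phi_j .
\]
Choose the signs in order of decreasing level, each agreeing with the coefficient that $\phi_j$ has accumulated so far. Then every coefficient of $F_{\cU}$ on $\cU$ is at least $\mu T$ in absolute value. By Lemma \ref{lemuni}(d), the univariate basis functions of level $a$ satisfy $\sum_\phi|\Delta_a\phi|\leq C2^{-ka}$. Hence $N(F_{\cU}-Q^\circ)\leq C\mu T$.

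Both functions $F_{\cU}\pm\mu F_{\cA}$ have all coefficients on $\cR_m$ at least $\mu$ in absolute value. Their signs agree on $\cU$ and equal $\pm\sign(\kappa_j)$ on $\cA$. So one of them has $|\sum_jz_j\kappa_j|\geq\sum_{j\in\cA}|\kappa_j|$. We call it $F$ and apply (\ref{kappa}). Finally, $N(\lambda G_z)\leq Cm^{d-1}\mu$ by Lemma \ref{lemmulti}(d). $\Box$

\medskip
The next proof is a primal-dual witness argument, as in \citet{Wai09}. The part of the target outside the working model supplies the dual certificate.

\begin{lemma}\label{lemselect}
Assume T1 and T2, and let $F,z$ be as in Lemma \ref{lemsigns}. Suppose that $Q_0$, which may depend on $n$, satisfies $\Pi_mQ_0=F+\lambda G_z$ and $\|Q_0-\Pi_mQ_0\|_\infty\lesssim\delta_n$. Then, with probability tending to one, the lasso selects exactly $\cR_m$ and
\begin{equation}\label{bad}
|Q_n^{rel}(x_0)-Q_0(x_0)|\geq n^{-(2k+1)/(4k+6)-\eta}.
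\end{equation}
\end{lemma}
{\bf Proof:} Put $e=Q_0-F$. Then $\langle e,\phi_j\rangle=\lambda z_j$ for $j\in\cG_m$, and $\|e\|_\infty\lesssim\delta_n$ by Lemma \ref{lemmulti}(d). In particular $J^{1/2}\|e\|_2\to0$. Define
\[
Z(v)=P_n(\varepsilon v)+(P_n-P_0)(ev).
\]
By Lemma \ref{lememp}, with probability tending to one, $|Z(v)|\leq C\omega_n\|v\|_n$ for the $J$ functions $v$ used below, all of which are determined by the covariates.

Let $w\in D(\cR_m)$ solve $P_n(wv)=Z(v)$ for $v\in D(\cR_m)$, and let $\hat\Pi$ be the empirical projection on $D(\cR_m)$. We verify that $F+w$ satisfies the optimality conditions of the lasso. For every $j\in\cG_m$,
\begin{equation}\label{kkt}
P_n\{(Y-F-w)\phi_j\}=\lambda z_j+Z(\phi_j-\hat\Pi\phi_j).
\end{equation}
For $j\in\cR_m$ the right side is $\lambda z_j$. For $j\notin\cR_m$ we have $z_j=0$, and (\ref{sandwich}) and Lemma \ref{lemmulti}(c) give
\[
\|\phi_j-\hat\Pi\phi_j\|_n\leq\|\phi_j-\Pi_{m-s}\phi_j\|_n\leq C2^{-mk^*}J^{1/2}.
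\]
So (\ref{kkt}) is at most $C(\log n)^{d/2}2^{-m(k+1/2)}n^{-1/2}$ in absolute value. By T2 this is less than $\lambda$.

For $j\in\cR_m$, let $v_j\in D(\cR_m)$ represent the coefficient $\beta_j$ in the empirical inner product. Lemma \ref{lemmulti}(b) gives $\|v_j\|_n\leq C2^{mk}J^{1/2}$. Hence, again by T2,
\[
|\beta_j(w)|=|Z(v_j)|\leq C(\log n)^{d/2}2^{m(k+1/2)}n^{-1/2}<\mu .
\]
Thus $F+w$ has sign vector $z$. It is therefore the unique lasso solution, and the selected set is $\cR_m$.

It follows that $Q_n^{rel}=Q_{n,\cR_m}$. By (\ref{sieve}), $\|Q_n^{rel}-\Pi_{\cR_m}Q_0\|_\infty\lesssim\delta_n$. Moreover,
\[
(\Pi_{\cR_m}Q_0-Q_0)(x_0)=\langle K,e\rangle-e(x_0)=\lambda\sum_{j\in\cR_m}z_j\kappa_j-e(x_0).
\]
The first term on the right is at least $\lambda2^{m(k+3/2-\eta)}\approx\delta_n\,n^{(1/2-\eta)/(2k+3)}$ in absolute value. This dominates the other terms and gives (\ref{bad}). $\Box$

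\subsection{Uniform convergence theorem}

\begin{theorem}\label{threlax}
Let $d\geq2$ and $k\geq1$. Each bound below holds with probability tending to one.
\begin{enumerate}
\item[(a)] Assume T1. Uniformly over $\|Q_0\|_{(k^*)}\leq B_n$,
\begin{equation}\label{good}
\|Q_{n,\cG_m}-Q_0\|_\infty+\|Q_n^{hal}-Q_0\|_\infty+\|Q_n^{rel}-Q_0\|_2\lesssim n^{-(k+1)/(2k+3)}
\end{equation}
and
\[
\|Q_n^{rel}-Q_0\|_\infty\lesssim n^{-(2k+1)/(4k+6)}.
\]
\item[(b)] Assume T1--T3. For every $0<\eta<1/2$ there are a point $x_0\in(0,1)^d$ and targets $Q_0$, depending on $n$, with $\|Q_0\|_{(k^*)}\leq B_n$ and
\[
|Q_n^{rel}(x_0)-Q_0(x_0)|\geq n^{-(2k+1)/(4k+6)-\eta}.
\]
\item[(c)] Assume T1--T3 with $B_n=1$. For every $0<\eta<1/2$ there is a single $Q_0$, of $k$-th order sectional variation norm at most one, for which both (\ref{good}) and the lower bound in (b) hold along a subsequence of sample sizes.
\end{enumerate}
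\end{theorem}
{\bf Proof of (a):} About $Q_0$ we use only that $\|Q_0-\Pi_mQ_0\|_\infty\lesssim\delta_n$, which follows from Lemma \ref{lemmulti}(a). Then (\ref{sieve}) gives the bound for $Q_{n,\cG_m}$.

The optimality conditions of the lasso state that $Q_{n,\cG_m}-Q_n^{hal}=\lambda\hat G$, where $P_n(\hat G\phi_j)=z_j$ for some $z\in[-1,1]^{\cG_m}$. Thus $P_n\{(\hat G-G_z)v\}=-(P_n-P_0)(G_zv)$ for $v\in D(\cG_m)$. Take $v=\hat G-G_z$. By (\ref{gram}) and Lemma \ref{lemmulti}(b),
\[
\|\hat G-G_z\|_\infty\leq CJ^{3/2}\omega_n\|G_z\|_2 .
\]
Here $J^{3/2}\omega_n\to0$ because $2k+3\geq5$. Lemma \ref{lemmulti}(d) now gives $\|Q_{n,\cG_m}-Q_n^{hal}\|_\infty\lesssim\lambda2^{mk^*}\approx\delta_n$.

The refit is the empirical projection of $Q_{n,\cG_m}$ on a space that contains $Q_n^{hal}$. Hence
\[
\|Q_n^{rel}-Q_{n,\cG_m}\|_n\leq\|Q_n^{hal}-Q_{n,\cG_m}\|_n\lesssim\delta_n .
\]
This gives the $L^2$ bound. By Lemma \ref{lemmulti}(b) it also gives the uniform bound, since $J^{1/2}\delta_n\approx n^{-(2k+1)/(4k+6)}$.

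{\bf Proof of (b):} Apply Lemma \ref{lemsigns} with $Q^\circ=0$. Lemma \ref{lemmulti}(e) provides a $Q_0$ with $\Pi_mQ_0=F+\lambda G_z$ and
\[
\|Q_0\|_{(k^*)}\leq Cm^{3d+1}2^m\mu=Cm^{3d+1}2^{2mk^*}\lambda .
\]
By T3 this is at most $B_n$ for large $n$. Now apply Lemmas \ref{lemmulti}(a) and \ref{lemselect}.

{\bf Proof of (c):} We construct finite spline combinations $Q^{[i]}$ and increasing sample sizes $n_i$, starting from $Q^{[0]}=0$ and $n_0=1$. For large $n$ we have $Q^{[i-1]}\in D(\cG_{m-s})$. Apply Lemma \ref{lemsigns} with $Q^\circ=Q^{[i-1]}$, and put $Q^{[i]}=F+\lambda G_z$. By Lemma \ref{lemmulti}(b),
\[
\|\beta(Q^{[i]}-Q^{[i-1]})\|_1\leq CJm^{2d+1}\mu\leq Cm^{3d}2^{2mk^*}\lambda,
\]
which tends to zero with $n$ by T3. Choose $n=n_i$ so that it is at most $2^{-i}/n_{i-1}$.

The limit $Q_0$ of the $Q^{[i]}$ has $k$-th order sectional variation norm at most one, and $\|Q_0-Q^{[i]}\|_\infty\leq1/n_i$. Lemma \ref{lemselect} and the proof of (a) apply to $Q^{[i]}$ at sample size $n_i$, since $\Pi_mQ^{[i]}=Q^{[i]}$. The laws of that sample under $Q_0$ and $Q^{[i]}$ have Kullback--Leibler divergence at most $1/n_i$. So both conclusions carry over to $Q_0$. $\Box$

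\section{Summary and concluding remarks}\label{secsummary}

{\bf The exact cost of arbitrary knot selection:}
For $d\geq2$ and $k\geq1$, knowing that a submodel of the sparse grid approximates the target well bounds its bias no better, in exponent, than it would for an arbitrary linear model with $\sum_j\phi_j^{*2}\leq CJ$. A better bound needs a condition on the arrangement of the knots. For example, if the model is a sum of complete spaces $W_{\bf a}$ with $|{\bf a}|\leq m$, then Lemma \ref{lemuni}(a) bounds the norm of its projection by $Cm^d$.

{\bf Why the lasso is stable and its refit is not:}
The proof of Theorem \ref{threlax}(a) uses that the lasso solves the score equation of every function in the dictionary to within $\lambda$, whether or not that function is selected. The refit solves the selected equations exactly and gives up this control of the others. In our example the exchange is harmless in $L^2$ and costs a factor $J^{1/2-\eta}$ at $x_0$.

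{\bf What is not covered:}
Theorem \ref{threlax} is a worst case statement for a nonrandom penalty. Its lower bounds do not cover cross-validated penalties, or penalties below the level in T2. With a fixed radius $B_n$, T2 and T3 together require a grid that is coarser than $n^{1/(2k+3)}$ by a power of $\log n$; Theorem \ref{thwald} has no such restriction. We have not treated knots placed at the observed covariates. The construction also needs $k\geq1$, since it relies on the factor $\tau$ in Lemma \ref{lemuni}(c).

\section{Notation Index}
\begin{description}
\item[$k^*$:] $k+1$, where $k$ is the degree of the splines
\item[$\cG_m$, $J$:] the sparse grid of level $m$ and its size
\item[$D(\cR)$, $\Pi_{\cR}$, $\Pi_m$:] a working model, the projection on it, and the projection on $D(\cG_m)$
\item[$S_a$, $E_a$, $\Delta_a$, $W_a$:] splines of mesh $2^{-a}$, their projection, $E_a-E_{a-1}$, and its range
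\item[$\beta(v)$:] the coefficient vector of $v$
\item[$\|Q\|_{(k^*)}$:] the largest supremum norm of a derivative of order at most $k^*$ in each coordinate
\item[$N(v)$, $G_z$:] the norm and the dual function defined in Lemma \ref{lemmulti}
\item[$\cR_m=\cU\cup\cA$:] the unstable model, made of full tensor product grids and added rows
\item[$K$, $\kappa_j$:] its projection kernel at $x_0$ and the coefficients of that kernel
\item[$\omega_n$, $\delta_n$, $\mu$:] $(\log n/n)^{1/2}$, $n^{-(k+1)/(2k+3)}$ and $2^{m(2k+1)}\lambda$
\end{description}

\appendix
\section*{Appendix}
Appendix \ref{appuni} proves the univariate inequalities and Appendix \ref{appmulti} their sparse grid counterparts. Most of these facts are standard, and we include them for completeness.

\section{Proof of Lemma \ref{lemuni}}\label{appuni}
{\bf (a)} \citet{Sha01} proves that the $L^2$-projection on the splines of degree $k$ with any given knots has $L^\infty$-norm bounded by a constant depending only on $k$. The case $p=1$ follows by duality, and $p=2$ is trivial.

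{\bf (b)} The coefficients are the derivatives $g^{(i)}(0)$, $i\leq k$, and the jumps of $g^{(k)}$. By equivalence of norms on polynomials, each is at most $Ch^{-k^*}$ times the integral of $|g|$ over the adjacent cells.

{\bf (c)--(e)} Let $u_0\in h\mathbb Z$ be nearest to $u$, put $u_i=u_0+ih$ for $i\leq k$, and let $L_i$ be the Lagrange polynomials of these $k+1$ nodes. The restriction of $g_u=\sum_iL_i(u)\phi_{u_i}$ to $[0,1]$ lies in $S_a$. To the left of $u$ and of all nodes, $\phi_u$ and $g_u$ vanish. To the right of them the two agree, because the interpolation is exact for polynomials of degree $k$. In between, $|\phi_{u_i}|\leq Ch^k$ and, since $k\geq1$, $|\phi_u-\phi_{u_0}|\leq C\tau h^{k-1}$. Also $|L_i(u)-L_i(u_0)|\leq C\tau/h$. Hence
\[
|\phi_u-g_u|(x)\leq C\tau h^{k-1}\,I(|x-u|\leq k^*h).
\]
Now (c) and (d) follow from (a) and $(I-E_a)\phi_u=(I-E_a)(\phi_u-g_u)$. So does (e), since $g$ differs from $\int_0^1\phi_u\,g^{(k^*)}(u)\,du$ by a polynomial of degree at most $k$. $\Box$

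\section{Proof of Lemma \ref{lemmulti}}\label{appmulti}
{\bf (a)} Apply Lemma \ref{lemuni}(e) in each coordinate with $a_i\geq1$, and Lemma \ref{lemuni}(a) in the others. This gives $\|\Delta_{\bf a}Q\|_\infty\leq C2^{-k^*|{\bf a}|}\|Q\|_{(k^*)}$. Sum over $|{\bf a}|>m$.

{\bf (b)} For $g\in S_{\bf a}$, equivalence of norms on each cell gives
\begin{equation}\label{tensor}
\|g\|_\infty\leq C2^{|{\bf a}|/2}\|g\|_2,\quad \|\beta(g)\|_\infty\leq C2^{k|{\bf a}|}\|g\|_\infty,\quad \|\beta(g)\|_1\leq C2^{k^*|{\bf a}|}\|g\|_1 .
\end{equation}
Apply this to $g=\Delta_{\bf a}v$ and sum over $|{\bf a}|\leq m$. For the first two bounds use Cauchy--Schwarz and $\sum_{|{\bf a}|\leq m}2^{|{\bf a}|}\leq CJ$.

{\bf (c)} Lemma \ref{lemuni}(c) gives $\|\Delta_{\bf a}\phi_j\|_2^2\leq C2^{-(2k+1)|{\bf a}|}$. Sum over $|{\bf a}|>m$.

{\bf (d)} For $g\in L^1$, (\ref{tensor}) gives
\[
|\langle G_z,g\rangle|\leq\|\beta(\Pi_mg)\|_1\leq C\sum_{|{\bf a}|\leq m}2^{k^*|{\bf a}|}\|\Delta_{\bf a}g\|_1\leq Cm^{d-1}2^{mk^*}\|g\|_1 .
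\]

{\bf (e)} We smooth each knot without changing the projection, and combine the smoothing operators as in \citet{Smo63}. Let $w$ be a polynomial with $\int_0^1wp=p(0)$ for all polynomials $p$ of degree at most $2k+1$. Define a linear map $\Lambda_a$ on $S_a$ that fixes the monomials and satisfies
\[
\Lambda_a\phi_u=\int_0^1w(y)\,\phi_{u+2^{-a}y}\,dy .
\]
For $g\in S_a$, the function $u\mapsto\langle g,\phi_u\rangle$ is a polynomial of degree at most $2k+1$ on each closed cell. Hence $E_a\Lambda_a$ is the identity on $S_a$. The derivatives $(\Lambda_a\phi_u)^{(k^*)}$ are bounded by $C2^a$ and are supported on distinct cells. Lower derivatives are bounded by $C$, and there are $2^a+k$ basis functions. Taking tensor products,
\begin{equation}\label{smooth}
\|\Lambda_{\bf a}g\|_{(k^*)}\leq C2^{|{\bf a}|}\|\beta(g)\|_\infty,\qquad g\in S_{\bf a}.
\end{equation}

Fix ${\bf c}$ with $|{\bf c}|\leq m$ and put $g=\Delta_{\bf c}v$. Define
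\[
Q_{\bf c}=\sum_{{\bf a}\geq{\bf c},\,|{\bf a}|\leq m}\ \Big\{\bigotimes_{i=1}^d(\Lambda_{a_i}-\Lambda_{a_i-1})\Big\}g,
\]
where $\Lambda_{a_i-1}$ is read as zero if $a_i=c_i$. We claim that $E_{{\bf a}'}Q_{\bf c}=E_{{\bf a}'}g$ whenever $|{\bf a}'|\leq m$. Note that $E_{a'}\Lambda_a=E_{a'}$ on $S_a$ for $a'\leq a$. If some $a_i'<c_i$, both sides therefore vanish. Otherwise $E_{{\bf a}'}$ annihilates every term with some $a_i>a_i'$, and the remaining terms telescope to $E_{{\bf a}'}\Lambda_{{\bf a}'}g=g$.

It follows that $\Pi_mQ_{\bf c}=g$. By (\ref{tensor}) and (\ref{smooth}), $\|Q_{\bf c}\|_{(k^*)}\leq Cm^{d-1}2^mN(v)$. The function $Q=\sum_{|{\bf c}|\leq m}Q_{\bf c}$ has the required properties. $\Box$

\end{document}
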